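\documentclass[10pt,final]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs}
\usepackage[noadjust]{cite}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assn}{Assumption}
\newtheorem{convention}{Convention}
\newtheorem{remark}{Remark}

\newcommand{\cost}{\mathcal{H}}
\newcommand{\Dmax}{\overline{\Delta}}
\newcommand{\Dmin}{\underline{\Delta}}
\newcommand{\Dhold}{\Delta_{\textup{H}}}

\begin{document}
\title{A Short Convergence Proof for Asynchronous Coverage Control with
Equal-Speed Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short, self-contained convergence proof is given for the asynchronous
coverage control scheme of Peters, Wang, Surana, and Bullo. For agents of equal
speed and a static event likelihood, it is shown that (i) every update is
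well-posed, (ii) the coverage regions reach a connected partition in finite
time, and (iii) the limit is Pareto optimal, provided that timers are reset
only when a region changes, or that the hold time does not exceed the minimum
spacing of exchanges. The proof rests on a single invariant. The original
theorem is stated with neither the speed restriction nor the timer restriction,
and in that form it is false. Small examples show that neither restriction can
be dropped: with unequal speeds, the scheme can cycle forever and a Pareto
optimal partition need not exist, and with unconditional timer resets, the
scheme can stall at a non-optimal partition.
\end{abstract}

\section{Introduction}
\subsection{Coverage Control Through a Base Station}
Teams of mobile sensors commonly share a surveillance task by splitting the
environment into regions, one for each vehicle. When vehicles can only talk to
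a base station, and only one at a time, the regions cannot all be revised
together. A location that has been handed to a new vehicle then remains in the
region of the old one until the latter next makes contact.

Peters, Wang, Surana, and Bullo~\cite{PWSB16} manage these overlaps with
ownership labels and timers. Their main convergence
result~\cite[Thm.~4]{PWSB16} asserts that, for a static event likelihood, the
regions and their generators settle in finite time at a Pareto optimal
partition. The analysis is delicate because each agent measures distance
\emph{inside its own region}. Giving up a location can therefore lengthen, or
destroy, the routes to locations that the agent keeps. This paper shows that,
when speeds are equal, one invariant excludes this possibility and leads
directly to the theorem.

\subsection{Related Literature}
Convergence proofs in coverage control typically descend from Lloyd's
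method~\cite{Lloyd}: updates lower a cost, and on a graph only finitely many
strict decreases are possible. Durham et al.~\cite{DCFB} use this principle
under pairwise gossip, and obtain connected regions from the fact that shortest
paths to a generator stay in its Voronoi cell. One-to-base station partitioning
with overlapping regions is due to Patel et al.~\cite{PFDCB}. A recent
extension to heterogeneous, multitask teams~\cite{WMS} is analyzed with three
successive Lyapunov functions. These last two works use distances in the whole
graph and have no timers, so their results do not cover the present scheme. It
is also well known that multiplicatively weighted Voronoi cells can be
disconnected~\cite{OBSC}. This effect underlies our examples with unequal
speeds.

The closest work is~\cite{PWSB16} itself, and we know of no simpler proof of
its theorem. A journal version~\cite{PWSB17} and anytime variants~\cite{PWB17}
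appeared later. We have not examined the proofs in those two papers, and all
comparisons and counterexamples herein refer to~\cite{PWSB16}. We borrow two
ideas from that paper. Proposition~\ref{prop:lock} is a variant of
\cite[Prop.~2, statement~3]{PWSB16}, and Proposition~\ref{prop:boundary}
isolates a one-vertex extension argument that recurs in its appendix. Both are
proved here from the definitions. Our final step is the classical edge-by-edge
certificate for shortest path distances~\cite{Bellman}.

\subsection{Contributions}
This work gives a short proof of a corrected form of \cite[Thm.~4]{PWSB16}.
The original argument passes through four separate inductions, which treat set
membership, well-posedness, generator placement, and the equality of two costs
\cite[Prop.~2, Thm.~1, Thm.~2, Prop.~3]{PWSB16}. We use one. The inequality
that drives this induction also proves optimality against \emph{all} coverings,
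including when the likelihood vanishes at some vertices.

We do not prove the theorem exactly as printed, because that statement is
false. Specifically, we add two hypotheses. First, all agents have the same
speed, as in the simulations of~\cite{PWSB16}. Second, and only for optimality
of the regions, timers are either reset only when a region changes or have a
short hold time. The first of these alternatives is already relied upon in the
original proof, although the printed algorithm does not satisfy it.
Section~\ref{sec:examples} shows that the theorem fails if either hypothesis is
removed. The graph, the number of agents, the static likelihood, the initial
condition, and the communication schedule are as general as in~\cite{PWSB16},
and the notion of optimality is unchanged.

Propositions are proved where they are stated, and the two theorems are proved
in the Appendix.

\section{Objectives and Solution Approach}
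The goal is to show that updates can always be carried out, that they
eventually stop changing the regions, and that the result is optimal. We track
the \emph{response time} of each vertex, i.e., the least time in which some
agent can reach it from its generator without leaving its region. The invariant
says that the owner of the vertex attains this time using only vertices that it
owns. Owned sets are then connected, and discarding unowned vertices costs
nothing. Every other change lowers the cost strictly, so the process stops. At
the limit, no agent can profit by expanding, and an estimate across single
edges turns this into global optimality of the regions.

\section{Problem Setup}
We recall the model of~\cite{PWSB16}. Variables stored on board the agents are
omitted, since they never influence the base station.

\subsection{Surveillance Region}
The environment is a finite undirected graph with vertex set $Q$, in which the
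edge $wx$ has length $|wx|\ge 0$. For $S\subseteq Q$, let $d_S(u,v)$ be the
length of a shortest path from $u$ to $v$ with all vertices in $S$. The set $S$
is \emph{connected} if any two of its vertices are joined by such a path. The
\emph{likelihood} $\Phi$ is a static probability mass function on $Q$, which
may take the value zero.

\begin{convention}
We set $d_S(u,v)=\infty$ when no such path exists, in particular when $u$ or
$v$ lies outside $S$. Also, $0\cdot\infty=0$ and $\max\emptyset=0$.
Superscripts $-$ and $+$ mark values before and after an operation, resp.
\end{convention}

\subsection{Coverage Regions and Cost}
Each agent $i\in\{1,\dots,m\}$ has a speed $s_i>0$, a \emph{generator}
$c_i\in Q$, and a \emph{region} $P_i\subseteq Q$. A family of $m$ non-empty
sets with union $Q$ is a \emph{covering}. It is a \emph{partition} if the sets
are disjoint, and it is \emph{connected} if each set is. The response time and
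the cost of the pair $(c,P)$ are
\begin{equation*}
F(v)\coloneqq\min_j \frac{d_{P_j}(c_j,v)}{s_j},\qquad
\cost(c,P)\coloneqq\sum_{v\in Q}\Phi(v)F(v).
\end{equation*}

\subsection{Owners and Timers}
Each vertex has exactly one \emph{owner}, and $O_i$ is the set of vertices
owned by agent $i$ (written $P_i^{\mathcal{ID}}$ in~\cite{PWSB16}). Each agent
also has a timer $T_i\ge 0$, which decreases at unit rate until it reaches
zero. Agent $i$ is \emph{locked} if $P_i=O_i$ and $T_i>0$. The \emph{hold time}
$\Dhold>0$ is a fixed parameter.

\subsection{Communication Protocol}
Agents contact the base station in \emph{exchanges}, any two of which are at
least $\Dmin>0$ apart. Let $\omega_i$ be the time of the latest exchange of
agent $i$, or $0$ if there has been none. The next exchange of agent $i$ occurs
no later than $\omega_i+\Dmax$, where $\Dmax$ is fixed. The schedule is
otherwise arbitrary.

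\section{Dynamic Coverage Update Scheme}
\subsection{Additive Subset}
An agent may expand wherever it is strictly faster than the current holders,
provided that their timers have expired.

\begin{definition}[Additive Subset]
Let $k\in O_i$. A connected set $S\supseteq O_i$ is \emph{admissible} for
$(i,k)$ if, for all $j\neq i$ and $v\in S\cap P_j$,
\begin{equation*}
T_j=0\quad\text{and}\quad \frac{d_S(k,v)}{s_i}<\frac{d_{P_j}(c_j,v)}{s_j}.
\end{equation*}
The \emph{additive subset} $A_i(k)$ is the largest admissible set.
\end{definition}

Admissible sets all contain $k$, and enlarging a set cannot increase distances
in it. A union of admissible sets is therefore admissible, so $A_i(k)$ exists
as soon as one admissible set does.

\subsection{Primary Update Algorithm}
Algorithm~\ref{alg:update} restates the base station operations of
\cite[Algs.~1 and~2]{PWSB16}. Its last step uses the evacuation times
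\begin{align*}
b_i&\coloneqq\max_{v\in P_i^-\setminus P_i^+}\ \min_{u\in O_i^-}
   d_{P_i^-}(v,u)/s_i,\\
b_j&\coloneqq\max_{v\in P_j\cap P_i^+}\ \min_{u\in P_j\setminus P_i^+}
   d_{P_j}(v,u)/s_j\qquad(j\ne i),
\end{align*}
where $-$ and $+$ refer to the whole exchange. An exchange is \emph{well-posed}
if the additive subsets that it requires exist and these times are finite.

\begin{algorithm}
\DontPrintSemicolon
\If{agent $i$ is not locked}{
\nl \emph{Trim:} set $P_i=O_i$\;
\nl \emph{Improve:} among the candidates $(k,A_i(k))$, $k\in O_i$, find one
that gives the least cost when substituted for $(c_i,P_i)$. If this cost is
strictly below $\cost(c,P)$, \emph{adopt} the candidate: make the substitution,
and let $i$ own every vertex of the new $P_i$\;
\nl \emph{Reset:} let $J=\{j\neq i\mid P_j\cap P_i\neq\emptyset\}$. Set
$T_j=\omega_j+\Dmax-t$ for $j\in J$, and then
$T_i=\Dhold+\max(\{b_i\}\cup\{T_j+b_j\mid j\in J\})$\;
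}
Set $\omega_i=t$\;
\caption{Exchange With Agent $i$ at Time $t$}
\label{alg:update}
\end{algorithm}

An exchange is \emph{idle} if the communicating agent is locked, and
\emph{active} otherwise. We say that \emph{resets are lazy} if step~3 is
skipped whenever steps~1 and~2 leave both $P$ and $O$ unchanged. Unless stated
otherwise, everything below applies both with and without lazy resets.

\begin{assn}[Initialization]
At time $0$, $P=O$ is a connected partition, and $c_i\in P_i$ and
$T_i=\omega_i=0$ for every $i$.
\label{assn:init}
\end{assn}

Every exchange of agent $i$ ends with $P_i=O_i$. Until its next exchange, $P_i$
is fixed and $O_i$ can only shrink. Hence $O_i\subseteq P_i$ at all times.

\subsection{Set Properties}
The first proposition describes how timers protect overlaps.

\begin{proposition}[Locking]
Suppose Assumption~\ref{assn:init} holds and all past exchanges were
well-posed. If $O_j\cap P_\ell\neq\emptyset$ for some $\ell\neq j$, then agent
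$j$ is locked.
\label{prop:lock}
\end{proposition}
\begin{proof}
While $j$ is locked, no exchange alters $P_j$, $O_j$, or $T_j$. Indeed, its own
exchanges are idle, and any other agent $i$ receives either $O_i$ or an
admissible set, both of which miss $P_j$.

Let $v\in O_j\cap P_\ell$. Just after time $\omega_\ell$, the owner of $v$ was
$\ell$. So $j$ acquired $v$ in a subsequent exchange, at some time $t'$, which
left $P_j=O_j$ and $T_j>\omega_\ell+\Dmax-t'$. Thus $j$ stays locked through
time $\omega_\ell+\Dmax$, which has not yet passed.
\end{proof}

When all speeds are equal, we divide the edge lengths by the common speed and
take $s_i=1$. Maximality of additive subsets then has the following
consequence.

\begin{proposition}[Boundary Inequality]
In the setting of Proposition~\ref{prop:lock}, let all speeds be $1$, and let
$A=A_i(k)$ be computed in step~2. Let $wx$ be an edge with $w\in A$ and
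$x\notin A$, and suppose that the timer of the owner of $x$ is zero. Then,
before any adoption,
\begin{equation}
F(x)\le d_A(k,w)+|wx|.
\label{eq:boundary}
\end{equation}
\label{prop:boundary}
\end{proposition}
\begin{proof}
Let $j$ own $x$. By Proposition~\ref{prop:lock}, $P_j$ is the only region
containing $x$, so $F(x)=d_{P_j}(c_j,x)$. If~\eqref{eq:boundary} failed, then
$A\cup\{x\}$ would be admissible and larger than $A$.
\end{proof}

We can now state the invariant.

\begin{theorem}[Set Properties]
Suppose Assumption~\ref{assn:init} holds and all speeds equal $1$. Then every
exchange is well-posed, and trimming never changes $F$. At all times, $O$ is a
connected partition, $P$ is a connected covering, and, for every $j$,
\begin{equation}
c_j\in O_j,\quad F(v)=d_{O_j}(c_j,v)<\infty\ \text{ for all }v\in O_j.
\label{eq:invariant}
\end{equation}
\label{thm:set}
\end{theorem}

\subsection{Convergence Properties}
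Optimality is understood as in \cite[Def.~2]{PWSB16}.

\begin{definition}[Pareto Optimality]
A pair $(c,P)$ has \emph{optimal generators} if
$\cost(c,P)\le\cost(\bar c,P)$ for all $\bar c\in Q^m$, and \emph{optimal
regions} if $\cost(c,P)\le\cost(c,\bar P)$ for all coverings $\bar P$. It is
\emph{Pareto optimal} if it has both.
\end{definition}

\begin{theorem}[Convergence]
Suppose Assumption~\ref{assn:init} holds, $\Phi$ is static, all speeds are
equal, and exchanges follow Algorithm~\ref{alg:update}. Then:
\begin{enumerate}
\item after a finite time, $(c,P)$ is constant, $P$ is a connected partition,
and $(c,P)$ has optimal generators, and
\item if resets are lazy, or if $\Dhold\le\Dmin$, then the limiting pair is
Pareto optimal.
\end{enumerate}
\label{thm:convergence}
\end{theorem}

\begin{remark}[Lazy Resets]
The proof of \cite[Thm.~4]{PWSB16} takes timers to be reset only at exchanges
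that alter $P$. This is precisely the lazy rule, because an exchange that
alters $O$ also alters $P$: by Proposition~\ref{prop:lock}, vertices of
$P_i\setminus O_i$ have locked owners, so every vertex that agent $i$ acquires
is new to $P_i$. The pseudocode of~\cite{PWSB16}, however, resets $T_i$ at
every active exchange.
\end{remark}

\section{Counterexamples}
\label{sec:examples}
This section shows why the hypotheses of Theorem~\ref{thm:convergence} are
needed. Nothing here is used in its proof. All executions below satisfy
Assumption~\ref{assn:init}.

\subsection{Unconditional Timer Resets}
Take the path $x,y,z$ with $|xy|=1$, $|yz|=2$, uniform likelihood, and two
agents of speed $1$. Let $P_1=\{x\}$, $P_2=\{y,z\}$, and $c=(x,z)$. Suppose
that resets are not lazy and that $\Dhold>\Dmin$. For $n\ge1$, agent~2
communicates at time $2n\Dhold$ and agent~1 at time $2n\Dhold+\Dmin$. This is
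allowed with $\Dmax=3\Dhold$.

Agent~2 cannot acquire the generator $x$ and gains nothing by moving to $y$,
but each of its exchanges sets $T_2=\Dhold$. Agent~1 thus always finds $T_2>0$
and never acquires $y$. The cost remains $2/3$, whereas the partition
$(\{x,y\},\{z\})$ costs $1/3$ with the same generators.

\subsection{Any Unequal Speeds}
Suppose that $s_1>s_2$. Use the same path, likelihood, and regions, but take
$c=(x,y)$ and $|yz|=L$, with $L$ so large that $(1+L)/s_1<L/s_2$. If $m>2$,
give each further agent its own leaf, attached to $x$ and of zero likelihood.

No agent can acquire another agent's generator, so only agent~2 can hold $z$.
Moving $c_2$ to $z$ does not lower the cost. Thus $(c,P)$ never changes,
whatever the schedule and timers. Yet replacing $P_1$ by $Q$ lowers the cost
from $L/(3s_2)$ to $(1+L)/(3s_1)$. Hence Pareto optimality fails on some
instance for \emph{every} non-constant vector of speeds.

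\subsection{No Pareto Optimal Partition}
For general speeds, no change to the algorithm can restore the original
statement. Take two agents with speeds $2$ and $1$, on the path whose vertices
lie on the real line at
\[
-19,\ -13,\ -9,\ 0,\ 9,\ 13,\ 19,
\]
with $\Phi$ proportional to $1,2,4,16,4,2,1$. Suppose that $(c,P)$ is Pareto
optimal and $P$ is a partition. Since $\Phi>0$, comparison with the covering
$(Q,Q)$ gives
\begin{equation}
F(v)=\min_i |c_i-v|/s_i\quad\text{for all }v.
\label{eq:line}
\end{equation}
In particular, each region is an interval containing its generator. By
symmetry, we may assume that the region not containing $0$, which we call
\emph{outer}, is $\{19\}$, $\{13,19\}$, or $\{9,13,19\}$. In each of the two
regions, the vertex nearest $0$ carries more than half of the region's mass, so
it is the unique optimal generator. Every case now contradicts~\eqref{eq:line}:
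\begin{enumerate}
\item from $19$, the outer agent reaches $13$ in time at most $6$, whereas
$F(13)\ge6.5$,
\item from $13$, it reaches $9$ in time at most $4$, whereas $F(9)\ge 4.5$,
\item if it is at $9$ and slow, then $F(19)=10$, whereas the other agent needs
only $9.5$, and
\item if it is at $9$ and fast, then it reaches $-19$ in time $14$, whereas
$F(-19)=19$.
\end{enumerate}

\subsection{Cycling and Ill-Posedness}
With unequal speeds, even convergence can fail. Take vertices $p,q,x,a$, with
$\Phi$ proportional to $3,1,1,1$, and edges
\[
|px|=5,\qquad |qx|=|ax|=2,\qquad |pq|=20.
\]
Let $s=(2,1)$, $P_1=\{p,q,x\}$, $P_2=\{a\}$, $c=(p,a)$, $\Dmin=10$,
$\Dmax=30$, and $\Dhold=1$. The agents alternate at times $10,20,\dots$,
starting with agent~2. Agent~2 reaches $x$ in time $2$, whereas agent~1 needs
$2.5$ from $p$ and $1$ from $q$. Initially, agent~1 reaches $q$ through $x$ in
time $3.5$, whereas agent~2 would need $4$.

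\begin{table}
\centering
\caption{One Period of a Non-Convergent Execution}
\begin{tabular}{cclcc}
\toprule
Time & Agent & Outcome & $6\cost$ & Own timer ends\\
\midrule
10 & 2 & adopts $(a,\{a,x\})$   & 5.5  & 32\\
20 & 1 & trims to $\{p,q\}$     & 12   & 22\\
30 & 2 & idle                   & 12   & 32\\
40 & 1 & adopts $(q,\{p,q,x\})$ & 11.5 & 63\\
50 & 2 & trims to $\{a\}$       & 11.5 & 53\\
60 & 1 & idle                   & 11.5 & 63\\
70 & 2 & no change              & 11.5 & by 71\\
80 & 1 & adopts $(p,\{p,q,x\})$ & 6    & by 81\\
\bottomrule
\end{tabular}
\label{tab:cycle}
\end{table}

Table~\ref{tab:cycle} lists the execution, with or without lazy resets. Agent~2
takes $x$ but not $q$, so agent~1 loses its shortcut and trimming \emph{raises}
the cost. Agent~1 moves to $q$ to win $x$ back, and then returns to $p$. The
exchange at time $90$ repeats the one at time $10$, so the execution is
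periodic.

If the edge $pq$ is deleted, the first exchange is the same. At time $20$, the
set $O_1=\{p,q\}$ is then disconnected and the owner of $x$ is locked. No
admissible set exists, so the exchange is not well-posed.

\section{Conclusion}
For equal speeds, the scheme of~\cite{PWSB16} lets every owner serve its
vertices in the current response time without leaving the set that it owns.
This invariant gives well-posedness and, for a static likelihood, finite-time
convergence. With lazy resets or a short hold time, the boundary inequality
behind the invariant also gives Pareto optimality.

Future work on teams with unequal speeds will need both a different update rule
and a weaker notion of optimality. The routing and collision avoidance results
of~\cite{PWSB16} are not addressed here.

\section*{Appendix: Proofs}

\begin{proof}[Proof of Theorem~\ref{thm:set}]
Property~\eqref{eq:invariant} holds at time $0$, and only active exchanges can
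affect it. Suppose that it holds up to an active exchange of agent $i$. The set
$O_i$ is connected by~\eqref{eq:invariant}, and it meets no other agent's
region by Prop.~\ref{prop:lock}. So $O_i$ is admissible for every $k\in O_i$,
and all the sets $A_i(k)$ exist.

\noindent\underline{\emph{Trimming}}: Shrinking $P_i$ cannot lower $F$. Nor can
it raise $F$, since by~\eqref{eq:invariant} each value of $F$ is attained by a
path in some $O_j$, and $O_j\subseteq P_j$ still holds. So $F$
and~\eqref{eq:invariant} are unaffected.

\noindent\underline{\emph{Adoption}}: Suppose that $(k,A)$ is adopted. Unmarked
symbols refer to the trimmed state. For $v\in A=O_i^+$, admissibility gives
$F^+(v)=d_A(k,v)<\infty$, which is~\eqref{eq:invariant} for agent $i$.

Now let $j\neq i$. Then $c_j\notin A$, since no distance is less than
$d_{P_j}(c_j,c_j)=0$. Let $v\in O_j^+=O_j\setminus A$. The region of agent $i$
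contains $v$ neither before nor after the adoption, so
$F^+(v)=F(v)=d_{O_j}(c_j,v)$. It thus suffices to show that a shortest path
from $c_j$ to $v$ in $O_j$ avoids $A$. If it does not, then it steps from some
$w\in A$ to some $x\notin A$. Admissibility at $w$ gives $T_j=0$ and
$d_A(k,w)<d_{P_j}(c_j,w)\le d_{O_j}(c_j,w)$. By Prop.~\ref{prop:boundary},
\begin{align*}
F(x)\le d_A(k,w)+|wx|&<d_{O_j}(c_j,w)+|wx|\\
&=d_{O_j}(c_j,x)=F(x),
\end{align*}
a contradiction. So~\eqref{eq:invariant} is preserved.

By~\eqref{eq:invariant}, each $O_j$ is non-empty and connected. The same is
true of $P_j$, which is a present or past value of $O_j$. The evacuation times
are finite because regions are connected and the target sets contain $c_i^-$
and $c_j$, resp.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:convergence}]
Take all speeds to be $1$.

\noindent\underline{\emph{Statement 1}}: Trimming preserves $\cost$
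(Thm.~\ref{thm:set}), and each adoption lowers it strictly. There are finitely
many pairs $(c,P)$, hence finitely many adoptions. Afterwards, $c$ and $O$ are
constant. Within a further time $\Dmax$ every agent has communicated, and from
then on $P=O$, which is a connected partition.

From this point, step~3 has $J=\emptyset$ and $b_i=0$, so its only effect is to
set the communicating agent's timer to $\Dhold$. Every agent $i$ has
arbitrarily late active exchanges, since otherwise its timer would stay at zero
and its next exchange would be active. At such an exchange, no candidate
$(k,A_i(k))$ lowers the cost. As $P_i\subseteq A_i(k)$, no pair $(k,P_i)$ with
$k\in P_i$ does either. So $c_i$ minimizes
\[
h_i(k)\coloneqq\sum_{v\in P_i}\Phi(v)\,d_{P_i}(k,v)
\]
over $P_i$, and hence over $Q$, since all these distances are infinite for
$k\notin P_i$. Because $\cost(\bar c,P)=\sum_i h_i(\bar c_i)$, the generators
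are optimal.

\noindent\underline{\emph{Statement 2}}: After convergence, timers are either
never reset, or reset only to $\Dhold\le\Dmin$. In both cases, all timers are
zero at the start of every sufficiently late exchange. For each $i$, let $A_i$
be the set $A_i(c_i)$ computed at such an exchange, and define
\[
g(v)\coloneqq\min_i d_{A_i}(c_i,v).
\]
Since $P_i\subseteq A_i$, we have $g\le F<\infty$. Substituting $A_i$ for $P_i$
turns $F$ into $\min\{F,d_{A_i}(c_i,\cdot)\}$, and for no $i$ does this lower
the cost. Hence $g(v)=F(v)$ whenever $\Phi(v)>0$.

Next, every edge $wx$ satisfies
\begin{equation}
g(x)\le g(w)+|wx|.
\label{eq:edge}
\end{equation}
To see this, choose $i$ with $g(w)=d_{A_i}(c_i,w)$, so that $w\in A_i$. If
$x\in A_i$, use the triangle inequality in $A_i$. If $x\notin A_i$, use
$g(x)\le F(x)$ and Prop.~\ref{prop:boundary}.

Since $g(c_i)=0$, summing~\eqref{eq:edge} along a path gives
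$g(v)\le d_{\bar P_i}(c_i,v)$ for every covering $\bar P$, every $i$, and every
$v$. Therefore
\[
\cost(c,P)=\sum_{v\in Q}\Phi(v)g(v)\le\cost(c,\bar P).\qedhere
\]
\end{proof}

\end{document}
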